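\documentclass[11pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algorithmic}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\Known}{\textsf{Known}}
\newcommand{\Common}{\textsf{Common}}
\newcommand{\Unequal}{\textsf{Unequal}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}

\title{Locally Private Confidence Intervals for Non-Identical Gaussians:\\
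The Exact Logarithmic Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaboardi, Rogers and Sheffet obtain locally private confidence intervals for a
Gaussian mean by clipping and adding noise, which costs a factor of
$\sqrt{\log n}$. Later work removed this factor for i.i.d.\ data. We show that
it cannot be removed if the interval must cover the average mean of independent
Gaussians with unknown, unequal means in $[-R,R]$ and standard deviations in
$[\smin,\smax]$, as theirs does for large $n$. Fix $\epsilon$, $\beta$, $R$ and
$0<\smin<\smax$, and let $\delta=o(1/n)$. Among all $(\epsilon,\delta)$-locally
private algorithms, with any amount of interaction, the minimax expected length
of a $(1-\beta)$-confidence interval is
\[
(2z_{1-\beta/2}+o(1))\,\smax\sqrt{\frac{V\log n}{K(\smin^2/\smax^2)\,n}},
\qquad V=\frac{\min\{4e^\epsilon,\,2e^\epsilon+4\}}{(e^\epsilon-1)^2},
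\]
where $K$ is the complete elliptic integral of the first kind. For a known
common variance, $\log n/K$ is replaced by $2\log n/\log\log n$. For an unknown
common variance, validity under unequal means forces a factor of order
$\sqrt{\log n/\log\log n}$ even on exactly i.i.d.\ Gaussian input with interior
parameters, and we determine that constant too.
\end{abstract}

\section{Introduction}

In the local model of differential privacy \citep{W65,DMNS06,KLNRS08}, an
analyst sees only reports that the users have randomized themselves. A basic
task in this model is to give a confidence interval for the mean of a Gaussian.
\citet{GRS18} do so by finding a window of width $O(\sigma\sqrt{\log n})$ that
holds the data, projecting each datum onto it, and averaging noisy copies of the
projections. With Laplace noise and a fixed confidence level, the length is
$O(\sigma\sqrt{\log n}/(\epsilon\sqrt n))$, while their lower bound is
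$\Omega(\sigma/(\epsilon\sqrt n))$. For known variance, \citet{JKMW19} closed
the gap by collecting randomized signs and inverting the Gaussian CDF.

This improvement gives something up. The classical $Z$-interval does not need
identically distributed data. If the $X_i\sim\N(\mu_i,\sigma_i^2)$ are
independent and $\sigma_i\le\sigma$, it covers the average mean
$\bar\mu=\frac1n\sum_i\mu_i$. This is why it can be applied to a population made
of unlabelled subgroups. The interval of Gaboardi et al.\ keeps this property
for bounded means and large $n$: its first stage discards $O(1)$ users, and its
projection moves each expectation by at most $n^{-1+o(1)}$. Inverting the CDF, on
the other hand, relies on a common mean. We ask how much of the $\sqrt{\log n}$
can be saved \emph{without} losing validity for non-identical Gaussians.

\paragraph{Our Contribution.}
We answer this question up to a factor $1+o(1)$. Throughout, the means are
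arbitrary points of $[-R,R]$, the parameters $\epsilon>0$, $\beta\in(0,\frac12)$,
$R>0$ and $0<\smin<\smax$ are fixed, and $n\to\infty$. Write $z_p=\Phi^{-1}(p)$
and $k=\smin^2/\smax^2$, and set
\begin{gather*}
V=\frac{\min\{4e^\epsilon,2e^\epsilon+4\}}{(e^\epsilon-1)^2},\qquad
K=K(k)=\int_0^1\frac{dy}{\sqrt{(1-y^2)(1-k^2y^2)}},\\
s_n^*=\smax\sqrt{\frac{V\log n}{Kn}},\qquad
s_n(\sigma)=\sigma\sqrt{\frac{2V\log n}{n\log\log n}},\qquad
C_\beta=2(1-\beta)z_{1-\beta}+2\phi(z_{1-\beta}).
\end{gather*}
The smallest expected length of an interval that covers $\bar\mu$ with
probability $1-\beta$ is as follows.

\begin{center}
\begin{tabular}{llll}
\hline
Variances & Length measured on & Optimal length & \\
\hline
unequal, unknown & the worst input & $(2z_{1-\beta/2}+o(1))\,s_n^*$
 & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
common, known & the worst input & $(2z_{1-\beta/2}+o(1))\,s_n(\sigma)$
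 & Theorems~\ref{thm:upper}, \ref{thm:lower}\\
common, unknown & i.i.d.\ $\N(\mu,\sigma^2)$ input & $(C_\beta+o(1))\,s_n(\sigma)$
 & Theorems~\ref{thm:common}, \ref{thm:lower}\\
\hline
\end{tabular}
\end{center}

The last row holds at every $|\mu|<R$ and $\sigma\in(\smin,\smax]$. The lower
bounds apply to $(\epsilon,\delta)$-private algorithms with $\delta=o(1/n)$,
including those that query a user many times. The upper bounds use $\delta=0$ and
query each user once, in one round for the first two rows and in two rounds for
the third.

So with unequal variances, the $\sqrt{\log n}$ of Gaboardi et al.\ is necessary.
With a common variance, exactly a factor of order $\sqrt{\log\log n}$ can be
saved. The third row is a lower bound on the very input they study, with only the
coverage requirement strengthened. It also separates known from unknown variance.
If $\sigma$ is known, an interval can be valid for unequal means and still have
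length $O(n^{-1/2})$ on i.i.d.\ input (Proposition~\ref{prop:known}).

These results are asymptotic. The $o(1)$ terms depend on the fixed parameters,
and we make no claim about gains at moderate sample sizes.

\subsection{Our Techniques: Overview}

\paragraph{Clipping with a Ripple.}
Privatizing a function $f(X)$ costs noise proportional to $\|f\|_\infty$. We
therefore look for the smallest $f$ whose bias is $O(n^{-1/2})$ under every
admissible Gaussian. Clipping at $\pm M$ has bias
$\exp(-(1+o(1))M^2/2\smax^2)$, so it needs $M\approx\smax\sqrt{\log n}$. In the
variable $s=x^2/2$, Gaussian expectations become Laplace transforms, and the
clipping threshold appears as a delay factor $e^{-D\zeta}$ with $D=M^2/2$. We
replace this factor by a Blaschke product that has the same slope at $\zeta=0$
and whose zeros lie among the admissible values of $1/\sigma^2$. This changes the
clipping function by a ripple that tends to zero uniformly. Yet it multiplies the
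exponent of the bias by $K>\pi/2$, and by an unbounded factor when the variance
is known.

\paragraph{The Unknown Common Variance Case.}
Here we first estimate $\sigma^2$ to within $(\log n)^{-1+o(1)}$, using one
Hermite moment of high order. That accuracy suffices to run the known-variance
construction with no loss in the constant.

\paragraph{Lower Bounds.}
The same Blaschke product gives a signed combination of admissible Gaussians
whose mass sits just inside $\pm M$. Adding a small multiple of it to a Gaussian
mixture moves the mean by about $M$ per unit of $L^1$ distance. We then show that
along any such direction, a locally private transcript is asymptotically no more
informative than one Gaussian observation of variance $V$. The Neyman--Pearson
lemma gives the constants.

\subsection{Related Work}

For i.i.d.\ Gaussians of known variance, \citet{KS24} sharpen the result of
\citet{JKMW19} by proving that the sign mechanism is asymptotically efficient
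when $\epsilon\le1.04$. They build on the efficiency theory of \citet{S24} for
sequentially interactive mechanisms. Lower bounds under full interaction are due
to \citet{DR19} and \citet{JMNR19}. They rest on the product form of the law of a
transcript, which \citet{LCH26} also use to bound Fisher information and which we
use as well. For a Gaussian mean, the lower bounds in this line of work have
order $n^{-1/2}$.

The closest general result is that of \citet{RS20}. For a linear functional on a
convex model, they show that the minimax rate under sequential interaction is, up
to constants, the modulus of continuity in total variation. They also show that
it is attained by privatizing some bounded function. For classes defined only by
moment or tail conditions, as in \citet{DJW18}, one bounds this modulus from below
by moving a little mass into the tail. That is not possible when every datum is
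exactly Gaussian with bounded parameters. To our knowledge, neither the rates nor
the constants in the table were known.

\citet{JG26}, answering a question of \citet{JPW23}, determine how far the
Hellinger distance between Gaussian location mixtures can exceed their total
variation distance. Their result does not determine the difference of means that
we need. Hermite expansions are a standard tool for such mixtures \citep{WY20},
and their use to estimate a common variance goes back to \citet{L89}.
\citet{KMRSSU23} study the bias of private mean estimators in the central model.

We borrow several classical ideas. Approximating a delay by a Blaschke product is
familiar in control theory \citep{MP99}. The distribution of zeros in
Lemma~\ref{lem:nodes} is the one from Zolotarev's problem (see
\citealp{BT17}). The reduction to the vertices of a cube in
Lemma~\ref{lem:main} follows \citet{KOV16}, and the removal of $\delta$ is in the
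spirit of \citet{BNS18}. The constant $C_\beta$ and the shape of the interval in
Section~\ref{sec:common} come from \citet{P61}. \citet{L97} showed, in
nonparametric problems, that coverage on a large model can force long intervals
on a small one.

\section{Preliminaries}

We write $\phi_t$ for the density of $\N(0,t)$, put $\phi=\phi_1$, and let $\Phi$
be its CDF. The letter $Z$ denotes an independent standard Gaussian. The Laplace
transform is $\cL g(\zeta)=\int_0^\infty g(s)e^{-\zeta s}ds$. Constants hidden in
asymptotic notation may depend on the fixed parameters.

\begin{definition}[Local privacy, \citealp{KLNRS08}]
A randomizer $Q$ is $(\epsilon,\delta)$-DP if
$\P[Q(x)\in S]\le e^\epsilon\P[Q(x')\in S]+\delta$ for all $x,x'\in\mathbb R$ and
all events $S$. An $(\epsilon,\delta)$-LDP algorithm makes finitely many
adaptively chosen queries. Query $j$ names a user $i$ and an
$(\epsilon_j,\delta_j)$-DP randomizer, and returns the output of that randomizer
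on $X_i$. The queries put to any one user must satisfy
$\sum\epsilon_j\le\epsilon$ and $\sum\delta_j\le\delta$. The \emph{transcript}
consists of the algorithm's coins and all the answers. We write $\epsilon$-LDP
when $\delta=0$.
\end{definition}

Output spaces are standard Borel. A randomizer sees only $X_i$, and not $\mu_i$ or
$\sigma_i$.

\begin{definition}[Models and validity]
An \emph{instance} consists of independent $X_i\sim\N(\mu_i,\sigma_i^2)$,
$i\le n$, with $|\mu_i|\le R$. It belongs to $\Unequal$ if every
$\sigma_i\in[\smin,\smax]$, to $\Common$ if in addition the $\sigma_i$ are all
equal, and to $\Known(\sigma)$ if every $\sigma_i=\sigma$. An algorithm is
\emph{valid} for a model if, on each instance of it, the output interval $I$
satisfies $\P[\bar\mu\in I]\ge1-\beta$.
\end{definition}

\paragraph{Bounds on Blaschke Products.}
Given \emph{nodes} $\lambda_1,\dots,\lambda_m\ge1$, not necessarily distinct,
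define
\begin{equation}\label{eq:B}
B(\zeta)=\prod_{j=1}^m\frac{\lambda_j-\zeta}{\lambda_j+\zeta},\qquad
D=\sum_{j=1}^m\frac2{\lambda_j},\qquad M=\sqrt{2D}.
\end{equation}
Then $|B|\le1$ on $\Re\zeta\ge0$, and
\begin{align}
|B(\ii\xi)-e^{-\ii D\xi}|&\le\min\{2,\,D|\xi|^3/3\}
 &&\text{for }\xi\in\mathbb R,\label{eq:B1}\\
B(\zeta)&=\exp\big(-D\zeta+O(D|\zeta|^3)\big)
 &&\text{for }|\zeta|\le\tfrac12,\label{eq:B2}\\
|B(\zeta)|&\le\exp\big(Db/(1-b)\big)
 &&\text{for }\Re\zeta=-b,\ 0\le b<1.\label{eq:B3}
\end{align}
For \eqref{eq:B1}, use $B(\ii\xi)=\exp(-2\ii\sum_j\arctan(\xi/\lambda_j))$ and
$|y-\arctan y|\le|y|^3/3$. For \eqref{eq:B2}, expand the logarithm of each factor.
For \eqref{eq:B3}, the $j$th factor has modulus at most $1+2b/(\lambda_j-b)$.

\subsection{Basic Locally Private Mechanisms}

The first mechanism combines random rounding with binary or ternary randomized
response (compare \citealp{Z21}). It is tuned for inputs near zero.

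\begin{claim}\label{clm:T}
There is an $\epsilon$-DP randomizer $\cT$ on $[-1,1]$ with $|\cT(y)|=O(1)$,
$\E\,\cT(y)=y$ and $\E\,\cT(y)^2=V+O(|y|)$.
\end{claim}
\begin{proof}
Let $E=e^\epsilon$. Set $b=\sgn y$ with probability $|y|$, and $b=0$ otherwise. It
suffices to release a bounded unbiased estimate of $b$ with second moment $V$ at
$b=0$.

If $E\ge2$, report $b$ with probability $E/(E+2)$ and each other element of
$\{-1,0,1\}$ with probability $1/(E+2)$. Multiply the report by $(E+2)/(E-1)$. The
result is unbiased, and its second moment at $b=0$ is $2(E+2)/(E-1)^2$.

If $E<2$, draw a uniform sign $b'$. Flip the bit $\mathbf 1\{b=b'\}$ with
probability $1/(E+1)$, call the result $b''$, and output
$2b'((E+1)b''-1)/(E-1)$. The mean is $\mathbf 1\{b=1\}-\mathbf 1\{b=-1\}=b$, and
the second moment at $b=0$ is $4E/(E-1)^2$.
\end{proof}

In the \emph{phase mechanism}, each of $n'$ users releases $e^{\ii\omega X_i}$,
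where $\omega=1/(2R)$, after adding Laplace noise of scale $4/\epsilon$ to the
real and imaginary parts. This is $\epsilon$-DP. Let $\hat c$ be the average
report, and let $\hat\mu=\omega^{-1}\arg\hat c$.

\begin{claim}\label{clm:phase}
If all the means equal $\mu$ and all $\sigma_i\le\smax$, then
$\E|\hat\mu-\mu|=O(1/\sqrt{n'})$.
\end{claim}
\begin{proof}
The expectation $\E\hat c$ is $e^{\ii\omega\mu}$ times a real number that is at
least $e^{-\omega^2\smax^2/2}$, and $|\omega\mu|\le\frac12$. The function $\arg$
is Lipschitz near this point and bounded everywhere. Hence
$|\hat\mu-\mu|=O(|\hat c-\E\hat c|)$, and $\hat c$ has variance $O(1/n')$.
\end{proof}

In particular, unequal variances alone cost no logarithmic factor.

\section{Confidence Intervals for the Average Mean}\label{sec:upper}

Fix nodes, and let $B,D,M$ be as in \eqref{eq:B}. Put $g(s)=\sqrt{2s+M^2}-M$ for
$s\ge0$. Since $g(0)=0$ and $g'(0)=\int_0^\infty|g''|=1/M$, integrating by parts
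twice gives $\cL g(\zeta)=\zeta^{-2}(1/M+\cL g''(\zeta))$. So $\cL g$ extends
continuously to $\{\Re\zeta\ge0\}\setminus\{0\}$, and
\begin{equation}\label{eq:g}
|\cL g(\zeta)|\le\frac{2}{M|\zeta|^2}.
\end{equation}
Define the \emph{ripple} $r$ and the \emph{rippled clip} $f$ by
\begin{equation}\label{eq:f}
r(s)=\frac1{2\pi}\int_{\mathbb R}\big(B(\ii\xi)-e^{-\ii D\xi}\big)\,
\cL g(\ii\xi)\,e^{\ii s\xi}\,d\xi,\qquad
f(x)=\sgn(x)\big(\min\{|x|,M\}-r(x^2/2)\big).
\end{equation}
Lemma~\ref{lem:ripple} shows that $|f|\le M+M^{-1/3}$, so Algorithm~\ref{alg:one}
is well defined.

\begin{algorithm}[h]
\caption{Rippled Clipping}\label{alg:one}
\begin{algorithmic}[1]
\REQUIRE Data $x_1,\dots,x_n$; a scale $\sigma$; nodes; $\epsilon$, $\beta$; a
slack $\gamma\in(0,1)$.
\STATE Let $f$ be as in \eqref{eq:f}, and set $A=M+M^{-1/3}$.
\STATE User $i$ reports $Y_i=\sigma A\cdot\cT\big(f(x_i/\sigma)/A\big)$.
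\STATE Set $\tilde\mu=\frac1n\sum_iY_i$, $\tilde s=\sigma A\sqrt{V/n}$ and
$\tau=(1+\gamma)z_{1-\beta/2}\,\tilde s$.
\ENSURE $I=[\tilde\mu-\tau,\tilde\mu+\tau]$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:one} is non-interactive and $\epsilon$-LDP. With suitable
parameters and for all large $n$,
\begin{enumerate}
\item[(a)] it is valid for $\Unequal$, with $|I|=(2z_{1-\beta/2}+o(1))\,s_n^*$;
\item[(b)] it is valid for $\Known(\sigma)$, with
$|I|=(2z_{1-\beta/2}+o(1))\,s_n(\sigma)$.
\end{enumerate}
\end{theorem}

We first show that the ripple is small and that $B$ controls the bias.

\begin{lemma}\label{lem:ripple}
The function $r$ is real and $|r|\le M^{-1/3}$. If $X\sim\N(\mu,1/\lambda)$ with
$\lambda\ge1$, then for every $\rho\in(0,\frac12]$,
\[
|\E f(X)-\mu|\le\frac{7|\mu|}{M}\,e^{\lambda^2\mu^2/(2\rho)}
\max_{|\zeta-\lambda|\le\rho}|B(\zeta)|.
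\]
\end{lemma}
\begin{proof}
The integrand in \eqref{eq:f} is conjugate-symmetric, so $r$ is real. Use
\eqref{eq:B1} and \eqref{eq:g}, and split the integral at $\xi=(6/D)^{1/3}$:
\[
|r(s)|\le\frac2{\pi M}\int_0^\infty\min\{2,D\xi^3/3\}\frac{d\xi}{\xi^2}
=\frac6{\pi M}\Big(\frac{M^2}{12}\Big)^{1/3}\le M^{-1/3}.
\]
The function $\Psi(\zeta)=(B(\zeta)-e^{-D\zeta})\cL g(\zeta)$ is analytic for
$\Re\zeta>0$. By \eqref{eq:B2} and \eqref{eq:g}, it is continuous on the closed
half-plane and is $O(|\zeta|^{-2})$ at infinity. It therefore lies in the Hardy
space $H^2$, and the Paley--Wiener theorem gives $\cL r=\Psi$.

Now $x-f(x)=\sgn(x)\,G(x^2/2)$, where $G(s)=(\sqrt{2s}-M)_++r(s)$. The first
summand equals $g(s-D)\mathbf 1\{s\ge D\}$ and has transform
$e^{-D\zeta}\cL g(\zeta)$. Hence
\[
\cL G=B\cdot\cL g .
\]
Since $G(s)=O(1+\sqrt s)$, we may expand $\sinh$ and integrate term by term:
\begin{align*}
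\E[X-f(X)]
&=\sqrt{\tfrac{2\lambda}\pi}\,e^{-\lambda\mu^2/2}
\int_0^\infty G(x^2/2)\sinh(\lambda\mu x)\,e^{-\lambda x^2/2}\,dx\\
&=\sqrt{\tfrac{2\lambda}\pi}\,e^{-\lambda\mu^2/2}
\sum_{j\ge0}\frac{(\lambda\mu)^{2j+1}(-2)^j}{(2j+1)!}\,(\cL G)^{(j)}(\lambda).
\end{align*}
On the disc $|\zeta-\lambda|\le\rho$ we have $|\cL g|\le8/(M\lambda^2)$. So Cauchy's
estimate gives $|(\cL G)^{(j)}(\lambda)|\le 8\,j!\,\rho^{-j}\max|B|/(M\lambda^2)$.
To finish, use $2^jj!/(2j+1)!\le1/(2^jj!)$, sum the exponential series, and note
that $8\sqrt{2/\pi}<7$.
\end{proof}

Suppose all $m$ nodes equal $1$, so that $M=2\sqrt m$. Then
$|B(\zeta)|\le|\zeta-1|^m$ for $\Re\zeta\ge0$, and the lemma gives
\begin{equation}\label{eq:unit}
|\E f(X)-\mu|\le e^{O(m)}\rho^m\qquad\text{if }\mu=O(1),\quad
\tfrac1m\le\rho\le\tfrac12,\quad 1\le\lambda\le1+\rho .
\end{equation}
For unequal variances we spread the nodes over $[1,1/k]$. Part (iii) of the next
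lemma is needed only for the lower bound.

\begin{lemma}\label{lem:nodes}
For each $m\ge2$ there are distinct nodes in $[1,1/k]$ with the following
properties as $m\to\infty$.
\begin{enumerate}
\item[(i)] $D/m$ converges to a positive constant.
\item[(ii)] For every $\gamma\in(0,1)$ there is $\rho\in(0,\frac12]$ such that, for
all large $m$, $|B|\le e^{-(1-\gamma)KD}$ within distance $\rho$ of $[1,1/k]$.
\item[(iii)] Every residue of $B$ has modulus at most $e^{(1+o(1))KD}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu$ be the probability measure on $[1,1/k]$ with density
$\big(K'\sqrt{(y^2-1)(1-k^2y^2)}\big)^{-1}$, where $K'$ is the normalizing
constant. Define $\lambda_j$ by $\nu([1,\lambda_j])=(j-1)/(m-1)$. The empirical
distribution of the nodes converges weakly to $\nu$.

The function $F(\zeta)=\int\log\frac{y+\zeta}{y-\zeta}\,d\nu(y)$ is analytic off
$(-\infty,-1]\cup[1,\infty)$, with $F(0)=0$. Substitute $w=y^2$ and use the
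identity $\int_a^b\frac{dw}{(w-c)\sqrt{(w-a)(b-w)}}=\frac\pi{\sqrt{(a-c)(b-c)}}$
for $c<a$. After analytic continuation this gives
\[
F'(\zeta)=\int\frac{2y\,d\nu(y)}{y^2-\zeta^2}
=\frac{\pi}{K'\sqrt{(1-\zeta^2)(1-k^2\zeta^2)}} .
\]
In particular $D/m\to F'(0)=\pi/K'$, which is (i).

By the same formula, $F$ extends continuously from the upper half-plane to
$[1,1/k]$. We have $F(1)=\pi K/K'$, and $F'$ is purely imaginary on $(1,1/k)$. So
$\Re F$ is constant on this segment. Let $\Gamma(y,x)=\log\frac{y+x}{|y-x|}$.
Applying monotone convergence to $\Re F(x+\ii\xi)$ as $\xi\downarrow0$, we get
\begin{equation}\label{eq:pot}
\int\Gamma(y,x)\,d\nu(y)=\pi K/K'\qquad\text{for all }x\in[1,1/k].
\end{equation}

For (ii), let $\Gamma_\rho(y,x)=\log\frac{y+x-\rho}{|y-x|+\rho}$. This kernel is
continuous and nonnegative on $[1,1/k]^2$, and it increases to $\Gamma$ as
$\rho\downarrow0$. By \eqref{eq:pot} and Dini's theorem, some $\rho$ satisfies
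$\int\Gamma_\rho(y,x)\,d\nu(y)\ge(1-\gamma/2)\pi K/K'$ for all $x$. If
$|\zeta-x|\le\rho$, then $-\log|B(\zeta)|\ge\sum_j\Gamma_\rho(\lambda_j,x)$. This
sum equals $m\int\Gamma_\rho(y,x)\,d\nu(y)+o(m)$ uniformly in $x$, and (ii)
follows from $D/m\to\pi/K'$.

For (iii), the residue at $-\lambda_j$ has modulus
$2\lambda_j\exp\sum_{i\ne j}\Gamma(\lambda_i,\lambda_j)$. The function
$\Gamma(\cdot,\lambda_j)$ decreases as one moves away from $\lambda_j$ on either
side. So $\Gamma(\lambda_i,\lambda_j)$ is at most $m-1$ times its $\nu$-integral
over $[\lambda_{i-1},\lambda_i]$ if $i>j$, or over $[\lambda_i,\lambda_{i+1}]$ if
$i<j$. These cells do not overlap. By \eqref{eq:pot}, the sum is at most
$(m-1)\pi K/K'=(1+o(1))KD$.
\end{proof}

\begin{lemma}\label{lem:clt}
Run Algorithm~\ref{alg:one} with scale $1$. Suppose that $M\to\infty$,
$\max_i\E|X_i|=O(1)$ and $\max_i|\E f(X_i)-\mu_i|=O(n^{-1/2})$. Then
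$(\tilde\mu-\bar\mu)/\tilde s$ has bounded second moment and its CDF converges to
$\Phi$, uniformly over the inputs that obey these bounds.
\end{lemma}
\begin{proof}
The variables $Y_i/A$ are independent and bounded. Since $|f(x)|\le|x|+1$,
Claim~\ref{clm:T} shows that each has variance $V+O(1/A)$. The bias of $\tilde\mu$
is $O(n^{-1/2})=o(\tilde s)$. Apply the Berry--Esseen theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each user applies $\cT$ once, which gives privacy. Fix $\gamma$.

For (a), use the scale $\smax$, and rescale so that $\smax=1$. Then
$1/\sigma_i^2\in[1,1/k]$. Take the nodes of Lemma~\ref{lem:nodes} for the least
$m$ with $(1-\gamma)KD\ge\frac12\log n$. By (i),
$M^2=(1+o(1))\log n/((1-\gamma)K)$. By (ii) and Lemma~\ref{lem:ripple}, the bias
is $O(n^{-1/2})$.

For (b), use the scale $\sigma$, and rescale so that $\sigma=1$. Take
\begin{equation}\label{eq:m}
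m=\Big\lceil\frac{(1+\gamma)\log n}{2\log\log n}\Big\rceil
\end{equation}
nodes equal to $1$. Then $M^2=(2+2\gamma+o(1))\log n/\log\log n$. By
\eqref{eq:unit} with $\rho=1/m$, the bias is at most $n^{-(1+\gamma)/2+o(1)}$.

In both cases Lemma~\ref{lem:clt} shows that the coverage converges uniformly to
$2\Phi((1+\gamma)z_{1-\beta/2})-1$, which exceeds $1-\beta$. So the algorithm is
valid for $n\ge n_0(\gamma)$. Letting $\gamma\to0$ slowly enough gives the stated
lengths.
\end{proof}

\section{Short Intervals on Identically Distributed Input}\label{sec:common}

An analyst may expect the means to be equal and still want coverage in case they
are not. We now keep validity for unequal means, but measure length only on
i.i.d.\ input.

\subsection{Known Variance}

\begin{proposition}\label{prop:known}
There is a non-interactive $\epsilon$-LDP algorithm that is valid for
$\Known(\sigma)$ and has $\E|I|=O(n^{-1/2})$ whenever all the means are equal.
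\end{proposition}
\begin{proof}
Run the phase mechanism and put $\tilde c=e^{\omega^2\sigma^2/2}\hat c$. This is an
unbiased estimate of $c=\frac1n\sum_ie^{\ii\omega\mu_i}$ with variance $O(1/n)$.
Note that $\Re c\ge\cos\frac12$ and $|\arg c|\le\frac12$.

The numbers $y_i=\omega\mu_i-\arg c$ lie in $[-1,1]$. Their sines average to $0$,
and their cosines average to $|c|$. Since $|y-\sin y|\le1-\cos y$ on $[-1,1]$, we
get $|\omega\bar\mu-\arg c|\le1-|c|$. By Chebyshev's inequality, for a large
enough constant $C$, the interval with center $\omega^{-1}\arg\tilde c$ and radius
$\omega^{-1}((1-|\tilde c|)_++C/\sqrt n)$ is valid. If the means are equal then
$|c|=1$, so $\E(1-|\tilde c|)_+\le\E|\tilde c-c|=O(n^{-1/2})$.
\end{proof}

\subsection{Unknown Common Variance}

The argument above certifies that the means are equal by checking that the data
are no more spread out than $\sigma$ allows. Theorem~\ref{thm:lower}(c) will show
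that nothing can replace this check when $\sigma$ is unknown.
Algorithm~\ref{alg:two} matches that lower bound. It uses the Hermite polynomials
$H_d(x;t)=\E(x+\ii\sqrt t\,Z)^d$.

\begin{algorithm}[h]
\caption{Unknown Common Variance}\label{alg:two}
\begin{algorithmic}[1]
\REQUIRE Data $x_1,\dots,x_n$; $R$, $\smin$, $\smax$, $\epsilon$, $\beta$; a slack
$\gamma\in(0,1)$.
\STATE Set $\ell=\log\log n$ and $d=2\lceil\log n/\ell^2\rceil$. Split the users
uniformly at random into $\cU_1,\cU_2,\cU_3$ with
$|\cU_1|=|\cU_2|=\lceil n/\ell\rceil$.
\STATE Each user in $\cU_1$ clips her datum to $[-\log n,\log n]$ and releases its
first $d$ powers, each with Laplace noise of scale $2d(\log n)^d/\epsilon$.
\STATE Obtain $\hat H(t)$ from $H_d(x;t)$ by replacing each power of $x$ with its
average report.
\STATE Let $\hat t$ be the least $t\in[\smin^2,\smax^2]$ with $\hat H(t)\le R^d+1$,
or $\smax^2$ if there is none. Set $\hat\sigma^2=\hat t+\ell/d$.
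\STATE Run the phase mechanism on $\cU_2$ to get $\hat\mu$.
\STATE Run Algorithm~\ref{alg:one} on $\cU_3$ with scale $\hat\sigma$ and $m$ nodes
equal to $1$, where $m$ is given by \eqref{eq:m}. Keep $\tilde\mu$ and $\tilde s$,
and set $\tau=(1+\gamma)z_{1-\beta}\,\tilde s$.
\ENSURE $I=\big[\min\{\hat\mu,\tilde\mu-\tau\},\ \max\{\hat\mu,\tilde\mu+\tau\}\big]
\cap[-R,R]$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:common}
Algorithm~\ref{alg:two} is $\epsilon$-LDP and uses two rounds. If $\gamma\to0$
slowly enough, it is valid for $\Common$ for all large $n$. Moreover,
$\E|I|\le(C_\beta+o(1))\,s_n(\sigma)$ on i.i.d.\ $\N(\mu,\sigma^2)$ input, for all
$|\mu|\le R$ and $\sigma\in[\smin,\smax]$.
\end{theorem}

\begin{lemma}\label{lem:var}
On every instance of $\Common$, we have
$\sigma^2\le\hat\sigma^2\le\sigma^2+\ell/d$ except with probability at most
$n^{-3/4+o(1)}$.
\end{lemma}
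\begin{proof}
Condition on the split. Both $(\log n)^d$ and $d^{O(d)}$ are $n^{o(1)}$. So each
of the $d$ averages has variance at most $n^{-1+o(1)}$. By Cauchy--Schwarz,
clipping changes its mean by at most $e^{-\Omega(\log^2n)}$. Except with
probability $n^{-3/4+o(1)}$, all the averages are therefore within $n^{-1/8}$ of
the corresponding unclipped moments. The absolute values of the coefficients of
$H_d(\cdot\,;t)$ sum to at most $d^{O(d)}$. On this event, for large $n$,
$\hat H(t)$ is within $1$ of $H(t)=|\cU_1|^{-1}\sum_{i\in\cU_1}\E H_d(X_i;t)$ for
all $t\in[\smin^2,\smax^2]$.

For $t\le\sigma^2$ we have $\E H_d(X_i;t)=\E(\mu_i+\sqrt{\sigma^2-t}\,Z)^d$. Hence
$H(\sigma^2)\le R^d$, which gives $\hat t\le\sigma^2$. Because $d$ is even, every
term in the binomial expansion of this expectation is nonnegative. Keeping only
the last term,
\[
R^d+2\ge H(\hat t)\ge(d-1)!!\,(\sigma^2-\hat t)^{d/2}
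\ge\Big(\frac{d(\sigma^2-\hat t)}{2e}\Big)^{d/2}.
\]
So $\sigma^2-\hat t=O(1/d)$, which is less than $\ell/d$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:common}]
Each user answers one $\epsilon$-DP query, and only the queries to $\cU_3$ depend
on earlier answers. Fix $\gamma$.

The average of the $\mu_i$ over $\cU_3$ has expectation $\bar\mu$ and variance
$O(1/(n\ell))$. It is thus within $n^{-1/2}$ of $\bar\mu$ with probability
$1-o(1)$, and it equals $\bar\mu$ on i.i.d.\ input. Condition on a split and a
first round for which this bound and the conclusion of Lemma~\ref{lem:var} hold.

Put $\rho=\ell/(d\smin^2)$. Then $\rho=(\log n)^{-1+o(1)}$, and $\rho\ge1/m$ for
large $n$. The variables $X_i/\hat\sigma$, $i\in\cU_3$, have bounded means and
inverse variance in $[1,1+\rho]$. By \eqref{eq:unit}, the bias of $f$ on them is at
most $n^{-(1+\gamma)/2+o(1)}$. By Lemma~\ref{lem:clt},
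$(\tilde\mu-\bar\mu)/\tilde s$ is asymptotically standard Gaussian and has bounded
second moment. Also $\tilde s=(\sqrt{1+\gamma}+o(1))\,s_n(\sigma)$.

Under the conditioning, $\hat\mu$ is a constant. If $\bar\mu\ge\hat\mu$, the
interval can miss only when $\tilde\mu+\tau<\bar\mu$. Otherwise it can miss only
when $\tilde\mu-\tau>\bar\mu$. Each of these events has limiting probability
$1-\Phi((1+\gamma)z_{1-\beta})<\beta$. This proves validity for large $n$.

On i.i.d.\ input,
\[
|I|\le(\tau+\tilde\mu-\mu)_++(\tau-\tilde\mu+\mu)_++2|\hat\mu-\mu| .
\]
The first two terms together have conditional expectation
$(2\,\E(Z+(1+\gamma)z_{1-\beta})_++o(1))\,\tilde s$. By Claim~\ref{clm:phase}, the
third contributes $O(\sqrt{\ell/n})$ to $\E|I|$. The exceptional event of
Lemma~\ref{lem:var} contributes at most $2Rn^{-3/4+o(1)}$. Both are
$o(s_n(\sigma))$. All of these estimates are uniform in the instance. Since
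$2\,\E(Z+z_{1-\beta})_+=C_\beta$, letting $\gamma\to0$ slowly completes the proof.
\end{proof}

\section{Lower Bounds}

In this section we fix a sequence of $(\epsilon,\delta)$-LDP algorithms, one for
each $n$, with $n\delta\to0$. Our main lemma compares their transcripts with a
single observation from $\N(u,V)$. Let $\Lambda_u(y)=\exp(uy/V-u^2/(2V))$ be the
likelihood ratio of $\N(u,V)$ to $\N(0,V)$.

\begin{lemma}\label{lem:main}
For each $n$, let $p_t=p_0+th$, $|t|\le\eta$, be probability densities, where
$0<\|h\|_1\le1$ and $\eta\sqrt n\to\infty$. Let $\P_u$ be the law of the
transcript on $n$ i.i.d.\ draws from $p_{u/\sqrt n}$. Then there is a joint law
$\Q$ of a transcript and a real variable $Y_n$ such that
\begin{equation}\label{eq:main}
\P_u(S)=\E_\Q[\mathbf 1_S\,\Lambda_u(Y_n)]+o(1),
\end{equation}
uniformly over transcript events $S$ and bounded $u$. Under $\Q$, the variable
$Y_n$ converges in law to $\N(0,V)$, and its moment generating function converges
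everywhere.
\end{lemma}
\begin{proof}
\emph{Step 1: three labels.}
We may assume $\eta\le\frac12$. Let $c=\|h\|_1$. Since $\int h=0$, we can write
$h=\frac c2(P_+-P_-)$ for densities $P_\pm$ with disjoint supports. Since
$p_0\ge\eta|h|$, there is a third density $P_\circ$ with
\[
p_t=\tfrac{c(\eta+t)}2\,P_++\tfrac{c(\eta-t)}2\,P_-+(1-c\eta)\,P_\circ .
\]
So each user may first draw a label $a\in\{+,-,\circ\}$ with these weights, and
then draw her datum from $P_a$.

Given the labels and the transcript so far, the data are independent, and the law
of $X_i$ depends on the labels only through that of user $i$. This holds by
induction, because an answer updates only the law of the datum that produced it.
An $(\epsilon_j,\delta_j)$-DP query is therefore answered from one of three laws
$Q_+,Q_-,Q_\circ$, according to the user's label. Each is a mixture of output laws
of the randomizer. (For a label that the transcript has ruled out, take any output
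law.) Hence any two of them satisfy the $(\epsilon_j,\delta_j)$ inequality.

\emph{Step 2: removing $\delta$.}
View the $Q_a$ as densities. Replace each by
$\min\{Q_a,\,e^{\epsilon_j}\min_{a'}Q_{a'}\}$, which removes mass at most
$2\delta_j$, and renormalize. Each law moves by at most $2\delta_j$ in total
variation, and the new densities have pairwise ratios at most
$e^{\epsilon_j}/(1-2\delta_j)$. Do this at every query, and call the resulting
transcript law $\Q_u$. Coupling the two processes query by query gives
$d_{\rm TV}(\P_u,\Q_u)\le2n\delta=o(1)$.

In the modified process, let $q_{i,a}$ be the product, over the answers of user
$i$, of the likelihood ratios of label $a$ to label $\circ$. Given labels
$a_1,\dots,a_n$, the transcript has density $\prod_iq_{i,a_i}$ with respect to its
law when all labels are $\circ$. Moreover $q_{i,a}\le Eq_{i,a'}$, where
$E=e^\epsilon/(1-2\delta)\to e^\epsilon$. Let $q_i$ be the average of the
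$q_{i,a}$ under the label weights at $t=0$. Put $r_i^\pm=q_{i,\pm}/q_i$ and
$S_i=\frac c2(r_i^+-r_i^-)$. Then $|S_i|\le E$, and
\begin{equation}\label{eq:LR}
\mathrm{LR}_u:=\frac{d\Q_u}{d\Q_0}=\prod_{i=1}^n\Big(1+\frac{uS_i}{\sqrt n}\Big).
\end{equation}

\emph{Step 3: the information is at most $1/V$.}
Let $\alpha=\max\{1/E,\,2/(E+2)\}<1$. We claim that positive numbers
$x_-,x_0,x_+$ with pairwise ratios at most $E$ satisfy
\begin{equation}\label{eq:cube}
\frac{(x_+-x_-)^2}{(E-1)^2\,x_0}\le\alpha x_0+\frac{1-\alpha}{E-1}\,(x_++x_--2x_0).
\end{equation}
By homogeneity we may take the triple in $[1,E]^3$. The left side is convex and
the right side is linear, so it is enough to check the vertices. According to
whether none, one or both of $x_\pm$ equal $E$, the inequality reads
\[
\begin{array}{llll}
x_0=1:&\quad0\le\alpha,&\quad1\le1,&\quad0\le2-\alpha;\\
x_0=E:&\quad0\le\alpha(E+2)-2,&\quad1/E\le\alpha(E+1)-1,&\quad0\le\alpha E.
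\end{array}
\]
All six hold. Apply \eqref{eq:cube} to $(r_i^-,1,r_i^+)$ and average over $i$:
\[
J:=\frac1n\sum_iS_i^2\le\frac{\alpha(E-1)^2}4
+\frac{(1-\alpha)(E-1)}{4n}\sum_i(r_i^++r_i^--2).
\]
The first term tends to $1/V$. Each $r_i^a$, and each product $r_i^ar_j^{a'}$ with
$i\ne j$, has mean $1$ under $\Q_0$, because it is the likelihood ratio of the
process with those labels fixed. So the terms of the last sum are bounded,
centered and uncorrelated. Consequently $(J-1/V)_+\to0$ in $\Q_0$-probability.

\emph{Step 4: the Gaussian comparison.}
Let $W=n^{-1/2}\sum_iS_i$. By \eqref{eq:LR}, for bounded $u$,
\[
\mathrm{LR}_u=\exp\big(uW-u^2J/2+O(n^{-1/2})\big),
\]
where the bound on the error is deterministic. As $J$ is bounded,
$\mathrm{LR}_u^2=O(\mathrm{LR}_{2u})$, and so $\E_{\Q_0}\mathrm{LR}_u^2=O(1)$. Let
$\Q$ be $\Q_0$ together with an independent $Z$, and define
$Y_n=V\big(W+\sqrt{(1/V-J)_+}\,Z\big)$. Integrating out $Z$,
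\[
\E_\Q[\Lambda_u(Y_n)\mid\text{transcript}]
=\mathrm{LR}_u\cdot\exp\Big(\frac{u^2}2(J-1/V)_++O(n^{-1/2})\Big).
\]
The last factor is bounded and tends to $1$ in probability. Cauchy--Schwarz now
gives \eqref{eq:main}. Taking $S$ to be the sure event shows that
$\E_\Q e^{uY_n/V}\to e^{u^2/(2V)}$ for every $u$, which proves the last statement.
\end{proof}

\subsection{From Gaussian Mixtures to Interval Lengths}

\begin{definition}
A \emph{hard family of slope $L$} for a model consists, for each large $n$, of
distributions $\pi_t$, $|t|\le\eta$, on pairs $(\mu,\sigma)$, such that:
\begin{itemize}
\item $n$ independent draws from $\pi_t$ always form an instance of the model;
\item the mixture of $\N(\mu,\sigma^2)$ over $\pi_t$ has density $p_t=p_0+th$;
\item $\|h\|_1\le1$, $\ \eta\sqrt n\to\infty$, and $L=\int xh(x)\,dx\to\infty$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:length}
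Suppose the algorithms are valid for a model that has a hard family of slope $L$.
\begin{enumerate}
\item[(a)] Some instance of the model has
$\E|I|\ge(2z_{1-\beta/2}-o(1))\,L\sqrt{V/n}$.
\item[(b)] Every input law within total variation distance $o(1)$ of
$p_0^{\otimes n}$ has $\E|I|\ge(C_\beta-o(1))\,L\sqrt{V/n}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\mu_0$ be the mean of $p_0$, and define
\[
\tilde I=\big\{u:\ \mu_0+uL/\sqrt n\text{ is within }\sqrt{L/n}\text{ of }I\big\},
\qquad\text{so that}\quad|\tilde I|\le\frac{\sqrt n\,|I|}L+\frac2{\sqrt L}.
\]
Draw an instance from $\pi_{u/\sqrt n}$. The data are then i.i.d.\ from
$p_{u/\sqrt n}$, and $\bar\mu$ has expectation $\mu_0+uL/\sqrt n$ and variance at
most $R^2/n$. By validity and Chebyshev's inequality,
$\P_u(u\in\tilde I)\ge1-\beta-R^2/L$.

Fix $u$ and a finite measure $\chi$ of compact support, and let
$\Lambda_\chi=\int\Lambda_{u'}\,d\chi(u')$. Suppose that for some $\kappa>0$ the
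set $C=\{\Lambda_\chi\le\kappa\Lambda_u\}$ has probability $1-\beta$ under
$\N(u,V)$. By Lemma~\ref{lem:main},
\[
\int\P_{u'}(u\in\tilde I)\,d\chi(u')-\kappa\,\P_u(u\in\tilde I)
\ge\E_\Q\min\{0,\,\Lambda_\chi(Y_n)-\kappa\Lambda_u(Y_n)\}-o(1).
\]
The integrand is a continuous function of $Y_n$ of at most exponential growth. So
the right side tends to $\int\P[u'+\sqrt VZ\in C]\,d\chi(u')-\kappa(1-\beta)$.
Therefore
\begin{equation}\label{eq:NP}
\liminf_n\int\P_{u'}(u\in\tilde I)\,d\chi(u')\ge\int\P[u'+\sqrt VZ\in C]\,d\chi(u').
\end{equation}

For (a), let $\chi$ be Lebesgue measure on $[u-T,u+T]$. The ratio
$\Lambda_\chi(y)/\Lambda_u(y)$ is a strictly increasing function of $|y-u|$, so we
can take $C=\{|y-u|\le z_{1-\beta/2}\sqrt V\}$. The right side of \eqref{eq:NP} is
then a number $c_T$ that does not depend on $u$, and
$c_T\to2z_{1-\beta/2}\sqrt V$ as $T\to\infty$. For $U>T$, Fubini's theorem and
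Fatou's lemma give
\[
\int_{-U}^U\E_{u'}|\tilde I|\,du'
\ge\int_{-(U-T)}^{U-T}\int_{u-T}^{u+T}\P_{u'}(u\in\tilde I)\,du'\,du
\ge2(U-T)\,c_T-o(1).
\]
Each $\E_{u'}|\tilde I|$ is an average over instances of the model. Divide by
$2U$, let $U\to\infty$, and then let $T\to\infty$.

For (b), let $\chi$ be the unit mass at $0$, and let $u\ne0$. Now $C$ is a
half-line, and \eqref{eq:NP} reads
$\liminf\P_0(u\in\tilde I)\ge\Phi(z_{1-\beta}-|u|/\sqrt V)$. The same bound holds
for any input law within $o(1)$ of $p_0^{\otimes n}$. Integrate over $u$ and apply
Fatou's lemma, using $\int\Phi(z_{1-\beta}-|u|/\sqrt V)\,du=C_\beta\sqrt V$.
\end{proof}

\subsection{Lower Bounds for Interactive Locally Private Algorithms}

It remains to build hard families whose slope matches the clipping level of
Section~\ref{sec:upper}. We obtain them from the same Blaschke products. Fix
$\gamma\in(0,1)$ and nodes, and put $\theta=1/(\gamma D)$. The rational function
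\begin{equation}\label{eq:q}
\theta\,\frac{B(\zeta)-B(\theta)}{\theta-\zeta}
\end{equation}
vanishes at infinity and has poles only at the points $-\lambda_j$. It is
therefore the Laplace transform of a real exponential polynomial $q$. Define the
odd function $h_0(x)=\frac12\,x\,q(x^2/2)$.

\begin{lemma}\label{lem:h}
Along any sequence of node sets with $D\to\infty$, eventually $\|h_0\|_1\le1$ and
$\int xh_0(x)\,dx\ge(1-\gamma)M$. The same bounds then hold for $h_0*w$, for every
compactly supported probability density $w$.
\end{lemma}
\begin{proof}
Let $\kappa=1/\gamma$ and $q_D(y)=Dq(Dy)$. A change of variables gives
$\|h_0\|_1=\int_0^\infty|q_D|$ and $\int xh_0=M\int_0^\infty\sqrt y\,q_D(y)\,dy$.
By \eqref{eq:B2}, at each point of the line $\Re\zeta=-1$,
\[
\cL q_D(\zeta)=\kappa\,\frac{B(\zeta/D)-B(\kappa/D)}{\kappa-\zeta}
\ \longrightarrow\ \kappa\,\frac{e^{-\zeta}-e^{-\kappa}}{\kappa-\zeta}.
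\]
The limit is the transform of $q_\infty(y)=\kappa e^{\kappa(y-1)}\mathbf 1_{[0,1]}(y)$.
For $D\ge2$, \eqref{eq:B3} gives $|B(\zeta/D)|\le e^2$ on this line. By dominated
convergence, the transforms converge in $L^2$ of the line. By Plancherel's theorem,
$e^y(q_D-q_\infty)\to0$ in $L^2(0,\infty)$. Cauchy--Schwarz then gives
\[
\int|q_D|\to1-e^{-\kappa}<1,\qquad
\int\sqrt y\,q_D\to\int\sqrt y\,q_\infty\ge\int y\,q_\infty
=1-\frac{1-e^{-\kappa}}\kappa>1-\gamma .
\]
Convolution with $w$ does not increase the $L^1$ norm. It preserves the first
moment because $\int h_0=0$.
\end{proof}

\begin{lemma}\label{lem:famU}
$\Unequal$ has a hard family of slope at least
$((1-\gamma)^{3/2}-o(1))\,\smax\sqrt{\log n/K}$.
\end{lemma}
\begin{proof}
Rescale so that $\smax=1$. Take the nodes of Lemma~\ref{lem:nodes} for the largest
$m$ with $KD\le\frac{1-\gamma}2\log n$. Then $M^2=(1-\gamma+o(1))\log n/K$.

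The poles of \eqref{eq:q} are simple. So $q(s)=\sum_jc_je^{-\lambda_js}$, where
$c_j$ is $\theta/(\theta+\lambda_j)$ times the residue of $B$ at $-\lambda_j$.
Since $xe^{-\lambda x^2/2}=-\sqrt{2\pi}\,\lambda^{-3/2}\phi_{1/\lambda}'(x)$, we
have $h_0=\sum_jb_j\phi'_{1/\lambda_j}$ with $|b_j|\le2|c_j|$. By
Lemma~\ref{lem:nodes}(iii), $b:=\sum_j|b_j|\le n^{(1-\gamma)/2+o(1)}$.

Convolving $h_0$ with the uniform density on $[-R,R]$ gives
\[
h(x)=\sum_j\frac{b_j}{2R}\big(\phi_{1/\lambda_j}(x+R)-\phi_{1/\lambda_j}(x-R)\big).
\]
Let $\pi_t$ give mass $\frac{|b_j|}{2b}\mp\frac{tb_j}{2R}$ to the pair with mean
$\pm R$ and variance $1/\lambda_j$. This is a probability distribution for
$|t|\le\eta=R/b$, and its mixture density is $p_0+th$. We have
$\eta\sqrt n\ge n^{\gamma/2-o(1)}$, and Lemma~\ref{lem:h} gives the remaining
conditions.
\end{proof}

\begin{lemma}\label{lem:famK}
Fix $a>0$ and let $v=a^2/(4\log n)$. There is a hard family with all variances
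equal to $1$ and all means in $[-a,a]$, whose slope is at least
$((1-\gamma)^{3/2}-o(1))\sqrt{2\log n/\log\log n}$, and for which
$d_{\rm TV}(p_0,\N(0,1+v))\le2n^{-2}$.
\end{lemma}
\begin{proof}
Take $m=\lfloor(1-\gamma)\log n/(2\log\log n)\rfloor$ nodes equal to $1$, so that
$M^2=4m$. Let $N=2m$. Now $q$ is $e^{-s}$ times a polynomial of degree less than
$m$, so $h_0$ is $\phi$ times a polynomial of degree less than $N$. Its Hermite
expansion is
\[
h_0=\sum_{j<N}\frac{b_j}{\sqrt{j!}}\,\phi^{(j)},\qquad
\sum_jb_j^2=\int\frac{h_0^2}\phi .
\]
On the circle $|\zeta+1|=\frac14$ we have $|B|\le9^m$ and
$|\theta/(\theta-\zeta)|\le1$. Inverting \eqref{eq:q} along this circle gives
$|q(s)|\le9^me^{-3s/4}$. Hence $h_0^2/\phi=O(81^mx^2e^{-x^2/4})$, and so
$|b_j|\le e^{O(N)}$.

Let $a'=a/\sqrt{\log\log n}$, and let $w$ be the convolution of $N$ uniform
densities on $[-a'/N,a'/N]$. The derivative of one factor is a measure of total
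variation norm $N/a'$. Differentiating $j$ of the factors shows that
$\|w^{(j)}\|_\infty\le(N/a')^{j+1}$ for $j<N$. We have
\[
h:=h_0*w=\psi*\phi,\qquad\text{where}\quad
\psi=\sum_{j<N}\frac{b_j}{\sqrt{j!}}\,w^{(j)} .
\]
The function $\psi$ is supported on $[-a',a']$, and $\int\psi=\int h=0$. Since
$N^j/\sqrt{j!}\le(eN)^{N/2}$, for large $n$,
\[
\|\psi\|_\infty\le e^{O(N)}(a')^{-N}N^{N/2}=n^{(1-\gamma)/2+o(1)} .
\]

Let $\pi_0$ be the density of $\N(0,v)$ conditioned on $[-a,a]$. The conditioning
removes mass at most $2e^{-a^2/2v}=2n^{-2}$, which gives the bound on
$d_{\rm TV}$. On $[-a',a']$ we have
$\pi_0\ge(2\pi v)^{-1/2}e^{-2\log n/\log\log n}\ge n^{-o(1)}$. So for large $n$ and
$|t|\le\eta=n^{-1/2+\gamma/4}$, the function $\pi_t=\pi_0+t\psi$ is a probability
density for the mean. Its mixture density is $p_0+th$, and Lemma~\ref{lem:h} gives
the remaining conditions.
\end{proof}

\begin{theorem}\label{thm:lower}
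Fix $\epsilon,R>0$, $\beta\in(0,\frac12)$ and $0<\smin<\smax$. Consider any
sequence of $(\epsilon,\delta)$-LDP algorithms with $\delta=o(1/n)$.
\begin{enumerate}
\item[(a)] If they are valid for $\Unequal$, some instance of that model has
$\E|I|\ge(2z_{1-\beta/2}-o(1))\,s_n^*$.
\item[(b)] If they are valid for $\Known(\sigma)$, some instance of that model has
$\E|I|\ge(2z_{1-\beta/2}-o(1))\,s_n(\sigma)$.
\item[(c)] If they are valid for $\Common$, then for every fixed $|\mu|<R$ and
$\sigma\in(\smin,\smax]$, i.i.d.\ $\N(\mu,\sigma^2)$ input has
$\E|I|\ge(C_\beta-o(1))\,s_n(\sigma)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Lemma~\ref{lem:famU} and Proposition~\ref{prop:length}(a).
For (b), take the family of Lemma~\ref{lem:famK} with $a=R/\sigma$, scale it by
$\sigma$, and apply Proposition~\ref{prop:length}(a).

For (c), take that family with $a=(R-|\mu|)/\sigma$ and apply the map
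$x\mapsto\mu+\sigma x/\sqrt{1+v}$. The means now lie in $[-R,R]$. The common
standard deviation is $\sigma/\sqrt{1+v}$, which lies in $[\smin,\smax]$ for large
$n$. So this is a hard family for $\Common$, and its slope has been multiplied by
$(1-o(1))\sigma$. The law $p_0^{\otimes n}$ is within $2/n$ of
$\N(\mu,\sigma^2)^{\otimes n}$, so Proposition~\ref{prop:length}(b) applies.

In each case we obtain the stated bound up to a factor $(1-\gamma)^{3/2}$, and
$\gamma$ was arbitrary.
\end{proof}

The leading terms in Theorem~\ref{thm:lower} do not involve $R$. Allowing the means
to differ by any fixed amount, however small, therefore costs asymptotically as
much as allowing them to differ by many standard deviations. Also, $V>0$ for every
finite $\epsilon$, whereas the non-private $Z$-interval has length $O(n^{-1/2})$ in
all three models. So at every fixed privacy level, a locally private interval that
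is valid for non-identical Gaussians has, in the worst case, asymptotic efficiency
zero relative to the $Z$-interval.

\end{document}
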